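\documentclass[]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bA}{\mathbf A}\newcommand{\bC}{\mathbf C}\newcommand{\bD}{\mathbf D}
\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}\newcommand{\bK}{\mathbf K}
\newcommand{\bL}{\mathbf L}\newcommand{\bN}{\mathbf N}\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}\newcommand{\ba}{\mathbf a}\newcommand{\bc}{\mathbf c}
\newcommand{\be}{\mathbf e}\newcommand{\bg}{\mathbf g}\newcommand{\one}{\mathbf 1}
\newcommand{\bG}{\bm\Gamma}\newcommand{\bxi}{\bm\xi}\newcommand{\wt}{\widetilde{\mathbf w}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\MVN}{MVN}

\begin{document}
\title{Exponential stalling of the EM algorithm in multivariate autoregressive state-space (MARSS) models with a unit root, seasonal covariates and zero process variance}
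\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This report asks what the EM algorithm for MARSS models does when a process variance is zero but has not been declared to be zero. The model is $x(t)=x(t-1)+Cc(t)+w(t)$, $y(t)=x(t)+v(t)$, with $m$ series, mean-zero seasonal covariates $c(t)$, Gaussian errors with variances $Q=qI$ and $R=rI$, and a fixed but estimated initial state. The data are generated with $q=0$, and the series length $T$ tends to infinity. From every fixed starting point with positive variances and a wrong $C$, the EM estimate of $C$ settles at a wrong value and stays there through any $o(T^2)$ iterations. EM stopped at any fixed log-likelihood tolerance is therefore inconsistent, although maximum likelihood is consistent. On an explicit event of probability at least $1-e^{-m/3}$, the estimate after $j(T)$ iterations converges to the true $C$ if and only if $T^{-1}\log j(T)\to\infty$. On this event we derive the exact path of the estimate on the exponential time scale; its speed is set by the KPSS stationarity statistic of the observation errors. If the same model is written with the covariates in the observation equation, any $j(T)\to\infty$ is enough.
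\end{abstract}

\section{Overview}

The EM algorithm of \citet{ShumwayStoffer1982} is a standard way to fit Gaussian state-space models. \citet{Holmes2013} extends it to MARSS models with linear constraints, covariates, fixed initial states and partially deterministic dynamics. She points out that the usual update for the state offset $\mathbf u_t$ is unavailable in a row with no process error, and derives a different update for rows that are declared deterministic. A user often does not know which rows these are. The usual update is then applied while the estimated variance falls toward zero. Does the offset reach its correct value before the variance becomes too small to let it move?

For random walks with seasonal covariates, the answer is no. In a long series the estimated process variance first falls like $j^{-2}$ in the iteration number $j$. The steps in the covariate coefficients are proportional to this variance, so they are summable, and part of the initial error is left over. Later, if the variance continues to zero, it has order $1/(Tj)$. These steps are not summable, but exponentially many in $T$ are needed to make a difference. This contrasts with the common experience, reported for instance in \citet[sec.~11]{Holmes2013}, that EM slows down only after it has come close to the maximum.

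The closest earlier work concerns low-noise models. \citet{Petersen2005} show that EM is inefficient in linear models in the low-noise limit, and \citet{Opschoor2025} show how it stagnates in low-noise dynamic factor models. The observation that a small variance makes the other updates small belongs to that literature. Here the variance starts at an arbitrary value and is driven down by the algorithm, and we follow the entire run. It is also well known that the speed of EM depends on which quantities are treated as hidden \citep{MengVanDyk1997}. See \citet{Gelfand1995} for centering, and \citet{Umenberger2016} and \citet{Tan2017} for state-space models. Tan obtains local linear rates for the stationary autoregression with noise.

For mixtures, \citet{Dwivedi2020} prove polynomial slowdowns under overfitting. Exponential slowdowns are known for gradient EM from unfavorable starts \citep{Xu2024} and for linearized EM near a saddle point \citep{Balanov2026}, with an exponent governed by the dimension or the separation. In the present result the dimension and the true parameters are fixed, the data come from the model, and the start is arbitrary. The iteration count is exponential in the sample size, and the exponent is found exactly. We know of no earlier result of this kind for state-space models.

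The behavior of the likelihood itself near zero variance is classical. \citet{ShephardHarvey1990} show that the chance of a zero estimate depends strongly on how the initial state is treated. We use the representation of the local likelihood by a series of independent normal variables, as in \citet{DavisDunsmuir1996}. Studying an infinite-sample version of EM first is also a standard approach \citep{Balakrishnan2017}.

\subsection{The MARSS model}

The fitted model is the covariate model of \citet[sec.~4.2]{Holmes2013} with $\mathbf B=\mathbf Z=\bI_m$:
\begin{subequations}\label{eq:model}
\begin{gather}
\bm x_t=\bm x_{t-1}+\bC\bc_t+\mathbf w_t,\text{ where }\mathbf w_t\sim\MVN(0,q\bI_m)\\
\bm y_t=\bm x_t+\mathbf v_t,\text{ where }\mathbf v_t\sim\MVN(0,r\bI_m)\\
\bm x_0=\bxi
\end{gather}
\end{subequations}
for $t=1,\dots,T$, with independent errors. The estimated parameters are $\Theta=(r,q,\bxi,\bC)$.

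The $p\times1$ covariate is \emph{seasonal}. This means $\bc_t=\sum_\omega\bc_t^\omega$, where $\omega$ runs over a finite subset of $(0,\pi]$ and each element of $\bc_t^\omega$ is a linear combination of $\cos\omega t$ and $\sin\omega t$. Centered month or quarter effects are examples. Define
\begin{equation}
\kappa(\omega)=\kappa_\omega=4\sin^2(\omega/2),\qquad
\bG_\omega=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\bc_t^\omega(\bc_t^\omega)^\top,\qquad
\bG=\sum_\omega\bG_\omega,\qquad
\bW=\sum_\omega\frac{\bG_\omega}{\kappa_\omega}.
\end{equation}
We require that $\bG$, and hence $\bW$, is positive definite. The cumulated covariate can be written $\sum_{i\le t}\bc_i=\bar\ba+\ba_t$, where $\bar\ba$ is constant and $\ba_t=\sum_\omega\ba_t^\omega$ is seasonal. The limiting second moment of $\ba_t^\omega$ is $\bG_\omega/\kappa_\omega$.

For matrices with $m$ columns, including row vectors, write $\langle U,U'\rangle=\tr(U^\top U')/m$ and $|U|^2=\langle U,U\rangle$. With this convention the formulas look the same for every $m$. The ordinary Euclidean norm is $\|\cdot\|$. The error in the coefficients is the $p\times m$ matrix $\delta=(\bC^*-\bC)^\top$, where a star marks a true value. We put
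\begin{equation}
|\delta|_\Gamma^2=\langle\delta,\bG\delta\rangle,\qquad \bar r(\delta)=1+\langle\delta,\bW\delta\rangle .
\end{equation}

\subsection{The data}

The data follow equation \eqref{eq:model} with $q^*=0$ and $r^*>0$. We choose units so that $r^*=1$. The observation errors then form a $T\times m$ matrix $\bN$ of independent standard normals. Expand it in the orthonormal cosine basis:
\begin{equation}\label{eq:coupling}
\bN=\sum_{k=0}^{T-1}\bm\psi_k\zeta_k,\qquad
\psi_0(t)=\frac1{\sqrt T},\qquad \psi_k(t)=\sqrt{\frac2T}\cos\frac{k\pi(t-1/2)}{T}\quad(k\ge1).
\end{equation}
The $\zeta_k$ are independent $1\times m$ standard normal vectors. We use one sequence $\zeta_0,\zeta_1,\dots$ for all $T$, and ``almost surely'' refers to this sequence. This does not change the distribution of the data at any $T$. The almost sure limits below are therefore limits in distribution however the data for different $T$ are related.

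For $\lambda\ge0$, with $\sigma(0)=1$, define
\begin{equation}\label{eq:eta}
Y(\lambda)=\sum_{k\ge1}\frac{k^2\pi^2|\zeta_k|^2}{(\lambda+k^2\pi^2)^2},\qquad
\sigma(\lambda)=\frac{\tanh\sqrt\lambda}{\sqrt\lambda},\qquad
\eta=Y(0),\qquad \bar\eta=\sup_{\lambda\ge0}\frac{Y(\lambda)}{\sigma(\lambda)}\ge\eta .
\end{equation}
The variable $\eta$ is the limit of the stationarity statistic of \citet{Nyblom1983} and \citet{KPSS1992}, computed from $\bN$ and averaged over the series. Section \ref{sec:local} will show that $Y-\sigma/2$ is proportional to the limiting slope of the log-likelihood at $q=\lambda/T^2$, when $\bxi$ is maximized out and $\bC$ and $r$ are correct. Thus $2\bar\eta<1$ says that this likelihood decreases in $q$ throughout.

\section{The EM algorithm}

\subsection{The update equations}

Let $\bL$ be the $T\times T$ lower triangular matrix of ones, and let $\bA$ and $\bA_\omega$ have rows $\ba_t^\top$ and $(\ba_t^\omega)^\top$. Put
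\[
\rho=q/r,\qquad \bV=\bL\bL^\top,\qquad \bH=(\bI+\rho\bV)^{-1}.
\]
The residual matrix $\be$, with rows $(\bm y_t-\bxi-\bC\sum_{i\le t}\bc_i)^\top$, is
\begin{equation}
\be=\be^\circ+\one\alpha,\quad\text{where }\be^\circ=\bN+\bA\delta\text{ and }\alpha=(\bxi^*-\bxi)^\top+\bar\ba^\top\delta .
\end{equation}
Under the fitted model its columns are independent with variance $r\bH^{-1}$. Up to an additive constant, the log-likelihood is $-mT\ell_T/2$, where
\begin{equation}\label{eq:ell}
\ell_T(\Theta)=\log r+\frac1T\log\det(\bI+\rho\bV)+\frac{\langle\be,\bH\be\rangle}{Tr}.
\end{equation}

\textbf{Expectation step.} By Gaussian conditioning, the smoothed observation errors are $\bH\be$ and the smoothed process errors are $\wt=\rho\bL^\top\bH\be$, with rows $\wt_t$. In each series their conditional variances sum to $r\tr(\bI-\bH)$ and $q\tr\bH$.

\textbf{Maximization step.} We treat two versions together. In the version $\chi=0$, the updates of \citet[sec.~5]{Holmes2013} are applied in the order $r,q,\bxi,\bC$, each using the values already updated. In the version $\chi=1$, the expected log-likelihood is maximized jointly. Both are least squares calculations. Writing $+$ for the next iterate and $\Delta\delta=\delta_+-\delta$, they give
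\begin{subequations}\label{eq:updates}
\begin{align}
r_+&=\big(|\bH\be|^2+r\tr(\bI-\bH)\big)/T\\
q_+&=\big(|\wt|^2-\chi P+q\tr\bH\big)/T,\qquad P=|\wt_1|^2+T\langle\Delta\delta,\bG_T\Delta\delta\rangle\\
\delta_+&=\delta-(T\bG_T)^{-1}\sum_{t=2}^T\bc_t\wt_t,\qquad T\bG_T=\sum_{t=1+\chi}^T\bc_t\bc_t^\top\\
\alpha_+&=\alpha-\wt_1+(\bar\ba-\chi\bc_1)^\top\Delta\delta .
\end{align}
\end{subequations}
The $t=1$ residual is absent from the $\delta$ update because $\bxi$ absorbs it. When $\chi=1$, $P$ is a regression sum of squares, so $0\le\chi P\le|\wt|^2$. Since $\tr(\bI-\bH)=\rho\tr(\bV\bH)$, the $q$ update is also
\begin{equation}\label{eq:qratio}
\frac{q_+}{q}=1-\frac\rho T\Big(\tr(\bV\bH)-\frac{|\bL^\top\bH\be|^2}{r}\Big)-\frac{\chi P}{Tq}\ \ge\ 1-\frac\rho T\tr(\bV\bH).
\end{equation}
The log-likelihood gains at least as much as the expected log-likelihood \citep{DLR1977,MengRubin1993}. Adding the gains from $r$, $q$ and $\bC$, with $\Phi(x)=x-1-\log x$, we have
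\begin{equation}\label{eq:ascent}
\ell_T(\Theta)-\ell_T(\Theta_+)\ \ge\ \Phi(r_+/r)+\Phi(q_+/q)+\frac{\langle\Delta\delta,\bG_T\Delta\delta\rangle}{\max(q,q_+)} .
\end{equation}

\subsection{The number of iterations}\label{sec:results}

In the following theorems the model and data are as in section 1, the starting point $\Theta_0$ does not depend on $T$, and $q_0,r_0>0$. The error after $j$ iterations is $\delta_j$; its dependence on $T$ is left implicit. Limits are as $T\to\infty$, and iteration counts $j_T$ may depend on the data.

\begin{theorem}\label{thm:plateau}
Let $\chi\in\{0,1\}$ and $\bC_0\ne\bC^*$. There is a nonrandom $\delta_\infty\ne0$ such that, almost surely, $\delta_{j_T}\to\delta_\infty$ whenever $j_T\to\infty$ and $j_T=o(T^2)$. In particular, if the algorithm is stopped when the log-likelihood first increases by less than a fixed positive tolerance, the error of the returned estimate tends to $\delta_\infty$ almost surely.
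\end{theorem}

\begin{theorem}\label{thm:exp}
Under the assumptions of Theorem \ref{thm:plateau}, define
\begin{equation}
\delta(u)=\exp(-u\bG^{-1}\bW)\,\delta_\infty,\qquad
S(u)=\int_0^u\Big(\frac12-\frac{\eta}{\bar r(\delta(v))}\Big)dv .
\end{equation}
The following hold almost surely.
\begin{itemize}
\item[(a)] If $u\ge0$ and $2\bar\eta<\bar r(\delta(u))$, then $\delta_{j_T}\to\delta(u)$ whenever $j_T\to\infty$ and $T^{-1}\log j_T\to S(u)$.
\item[(b)] If $2\bar\eta<1$, then $\delta_{j_T}\to0$ if and only if $T^{-1}\log j_T\to\infty$.
\end{itemize}
The conditions on $\bar\eta$ satisfy
\begin{equation}\label{eq:prob}
\Pr(2\bar\eta<x)\ge1-e^{-mx/3}\qquad\text{for all }x\ge1 .
\end{equation}
\end{theorem}

Put $r_\infty=\bar r(\delta_\infty)$. Taking $u=0$ shows that, with probability at least $1-e^{-mr_\infty/3}$, no subexponential number of iterations moves the error away from $\delta_\infty$. This probability can be arbitrarily near 1 even for $m=1$, because some starts give arbitrarily large $r_\infty$ (section \ref{sec:freeze}).

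As an example, let $c_t=(-1)^t$. Then $\delta(u)=e^{-u/4}\delta_\infty$, and evaluating $S(4\log2)$ shows that, when $2\bar\eta<1$, halving the error $\delta_\infty$ takes
\[
\bigg[\,4\Big(\frac{r_\infty}{r_\infty+3}\Big)^{2\eta}\bigg]^{T+o(T)}\quad\text{iterations.}
\]

The delay comes from the choice of hidden states. Subtracting $\bC\ba_t$ from the state gives the model
\begin{equation}\label{eq:obsform}
\bm x_t=\bm x_{t-1}+\mathbf w_t,\qquad \bm y_t=\bm x_t+\bC\ba_t+\mathbf v_t ,
\end{equation}
whose initial state $\bxi+\bC\bar\ba$ is estimated in place of $\bxi$. It has the same likelihood as equation \eqref{eq:model}.

\begin{theorem}\label{thm:obs}
Apply the one-at-a-time updates, in the same order, to equation \eqref{eq:obsform}. Almost surely, $\delta_{j_T}\to0$ whenever $j_T\to\infty$. Also, almost surely, any estimates whose likelihood is at least that of the true parameters have $\delta\to0$.
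\end{theorem}

\section{Matrix relations needed for the derivation}

Almost surely,
\begin{equation}\label{eq:lln}
\frac1k\sum_{i=1}^k\zeta_i\to0,\qquad \frac1k\sum_{i=1}^k|\zeta_i|^2\to1,\qquad \frac1T\bA_\omega^\top\bN\to0\text{ for each }\omega .
\end{equation}
The last limit follows from the Borel--Cantelli lemma, since the elements are centered normal with variance $O(1/T)$. Except in section \ref{sec:prob}, we fix an outcome satisfying \eqref{eq:lln}, and the arguments are deterministic. Positive constants $C,c$ may depend on this outcome and on a bound for $|\delta|$, but not on $T$ or $j$. We write $h=\rho^{-1/2}$.

\subsection{Separating the level from the differences}

Let $\bD$ be the $(T-1)\times T$ first-difference matrix. Then $\bK=\bD^\top\bD$ has eigenvectors $\bm\psi_k$ and eigenvalues $\kappa_k=\kappa(k\pi/T)\ge4k^2/T^2$. Define
\begin{equation}\label{eq:b}
\bg=\bH\one,\qquad \sigma_T=\one^\top\bg,\qquad \mu=\frac{\bg^\top\bN}{\sigma_T},\qquad
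b=\frac{\bg^\top\be}{\sigma_T}=\alpha+\mu+\frac{\bg^\top\bA\delta}{\sigma_T}.
\end{equation}
The null space of $\bD$ is spanned by $\one$, and $\bD\bL=[\,0\ \ \bI\,]$. The usual generalized least squares identity therefore gives
$\bH-\bg\bg^\top/\sigma_T=\bD^\top(\bD\bH^{-1}\bD^\top)^{-1}\bD=\bK(\bK+\rho)^{-1}$. Thus,
\begin{subequations}\label{eq:split}
\begin{align}
\bH\be&=\bK(\bK+\rho)^{-1}\be^\circ+\bg b\\
\bL^\top\bH\be&=\begin{bmatrix}0\\ \bD(\bK+\rho)^{-1}\be^\circ\end{bmatrix}+\bL^\top\bg\, b\label{eq:splitL}\\
\langle\be,\bH\be\rangle&=\langle\be^\circ,\bK(\bK+\rho)^{-1}\be^\circ\rangle+\sigma_T|b|^2 .\label{eq:splitQ}
\end{align}
\end{subequations}

The matrix $\bV^{-1}$ is $\bK$ with 1 added to its first diagonal element, and $(\bV^{-1}+\rho)\bg$ is the first coordinate vector. Define $\theta$ by $2\sinh(\theta/2)=\sqrt\rho$. Solving the three-term recurrences for $\bg$ and for the determinant gives
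\begin{equation}\label{eq:hyp}
g_t=\frac{\cosh((T+\frac12-t)\theta)}{\cosh((T+\frac12)\theta)},\qquad
\sigma_T=\frac{h\sinh(T\theta)}{\cosh((T+\frac12)\theta)},\qquad
\det(\bI+\rho\bV)=\frac{\cosh((T+\frac12)\theta)}{\cosh(\theta/2)} .
\end{equation}
Differentiating the log-determinant in $\rho$ gives
\begin{equation}\label{eq:trace}
\tr(\bV\bH)=\frac{(T+\frac12)\tanh((T+\frac12)\theta)-\frac12\tanh(\theta/2)}{2\sinh\theta}.
\end{equation}
The $g_t$ decrease and lie in $(0,1]$, the $\ba_t$ have bounded partial sums, and $\bH-\rho\bH\bV\bH=\bH^2$ is positive definite. Hence
\begin{equation}\label{eq:gbounds}
\|\bg\|^2\le\sigma_T\le\min(h,T),\qquad
\|\bL^\top\bg\|^2\le\min(h^3,T\sigma_T^2),\qquad
\|\bA^\top\bg\|\le C\min(1,\sigma_T).
\end{equation}
Finally, $\wt_1=\rho\sigma_Tb$ and $\sum_{t\ge1}\bc_t\wt_t=\rho(\bA+\one\bar\ba^\top)^\top\bH\be$. The updates for the mean parameters become
\begin{equation}\label{eq:mean}
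\Delta\delta=-\frac\rho T\bG_T^{-1}\Big(\bA^\top\bK(\bK+\rho)^{-1}\be^\circ+O(\sigma_T|b|)\Big),\qquad
\alpha_+=\alpha-\rho\sigma_Tb+O(|\Delta\delta|).
\end{equation}

\subsection{Limits of quadratic forms}

For a function of $\kappa$, an integral sign without limits denotes its average over $\omega\in[0,\pi]$ at $\kappa=\kappa(\omega)$. We will use
\begin{equation}\label{eq:integrals}
\int\kappa=2,\qquad\int\kappa^2=6,\qquad\int\log(\rho+\kappa)=\theta,\qquad\int\frac{\rho}{\rho+\kappa}=\frac{\rho}{2\sinh\theta}=\sqrt{\frac\rho{\rho+4}} .
\end{equation}
Suppose that functions $f_T$ are uniformly bounded on $[0,4]$ and converge locally uniformly on $(0,4]$ to a continuous $f$. Then
\begin{equation}\label{eq:spectral}
\frac{\langle\bN,f_T(\bK)\bN\rangle}T\to\int f,\qquad
\frac{\bA^\top f_T(\bK)\bA}T\to\sum_\omega\frac{f(\kappa_\omega)}{\kappa_\omega}\bG_\omega,\qquad
\frac{\bA^\top f_T(\bK)\bN}T\to0 .
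\end{equation}
The first limit holds because, by \eqref{eq:lln}, the measure with mass $|\zeta_k|^2/T$ at $k\pi/T$ tends weakly to the uniform distribution. For the others, $(\bK-\kappa_\omega)\bA_\omega$ is zero except in its first and last rows, which are bounded. So the part of $\bA_\omega$ on eigenvalues farther than $\gamma$ from $\kappa_\omega$ has norm $O(1/\gamma)$. It follows that $\|f_T(\bK)\bA_\omega-f(\kappa_\omega)\bA_\omega\|=o(\sqrt T)$. Now use \eqref{eq:lln} and the asymptotic orthogonality of different frequencies. In particular, uniformly for bounded $\delta$,
\begin{equation}\label{eq:ecirc}
|\be^\circ|^2/T=\bar r(\delta)+o(1),\qquad \bA^\top\be^\circ/T=\bW\delta+o(1).
\end{equation}

\subsection{Bounds for a small process variance}

Summation by parts shows that, for summable weights $w_1\ge w_2\ge\dots\ge0$,
\begin{equation}\label{eq:abel}
\Big|\sum_{i=1}^kX_i\Big|\le a+a'k\text{ for all }k\quad\Longrightarrow\quad\Big|\sum_kw_kX_k\Big|\le aw_1+a'\sum_kw_k .
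\end{equation}
By \eqref{eq:lln}, this applies to $X_k=\zeta_k$ with any $a'>0$, and to $X_k=|\zeta_k|^2$ with any $a'>1$.

The vector $(\bK+\rho)\bg$ is a multiple of the first coordinate vector, and summing its elements shows that the multiple is $\rho\sigma_T$. Therefore
\begin{equation}\label{eq:mu}
\sqrt T\mu=\zeta_0+\sqrt2\sum_{k=1}^{T-1}\cos\Big(\frac{k\pi}{2T}\Big)\frac{\rho}{\rho+\kappa_k}\,\zeta_k .
\end{equation}
Since $\sum_{k\ge1}\rho/(\rho+\kappa_k)\le T/h$, relation \eqref{eq:abel} gives, for every $\gamma>0$,
\begin{equation}\label{eq:mubound}
\sqrt T|\mu|\le\gamma T/h+C_\gamma ,
\end{equation}
and also $|\rho(\bK+\rho)^{-1}\bN|^2\le C(1+T/h)$.

Next, $\bA$ is $\bD^\top$ times a matrix with bounded elements, plus $\one$ times a row of size $O(1/T)$. The operator norms of $\bD(\bK+\rho)^{-1}\bD^\top$ and $\rho(\bK+\rho)^{-1}\bD^\top$ are at most $1$ and $1/h$. Thus, for $h\ge1$,
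\begin{equation}\label{eq:seasonal}
|\bD(\bK+\rho)^{-1}\bA\delta|\le C\sqrt T,\qquad
\frac{|\bK(\bK+\rho)^{-1}\be^\circ-\be^\circ|}{\sqrt T}\le C\big(h^{-1/2}+T^{-1/2}\big).
\end{equation}

The function $x^2/(x^2+y^2)^2$ of $x\ge0$ has a nonincreasing majorant $w_y(x)$, equal to $1/(4y^2)$ for $x\le y$ and to the function itself for $x\ge y$. Direct integration gives
\begin{equation}\label{eq:c0}
\frac1\pi\int_0^\infty w_y(x)\,dx=\frac{c_0}{y},\qquad c_0=\frac1{2\pi}+\frac18<0.2842 .
\end{equation}
Thus $\sum_{k\ge1}w_{1/h}(\sqrt{\kappa_k})\le T\int w_{1/h}(\sqrt\kappa)=(c_0+o(1))Th$ as $h\to\infty$, by the substitution $\omega=x/h$ and dominated convergence. Applying \eqref{eq:abel} with $a'=1.01$, for all large $h$ and all $\lambda>0$,
\begin{equation}\label{eq:noise}
|\bD(\bK+\rho)^{-1}\bN|^2\le0.29\,Th+Ch^2,\qquad Y(\lambda)\le0.29\,\lambda^{-1/2}+C/\lambda .
\end{equation}

\section{The update equations in a long series}\label{sec:limit}

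\subsection{The limiting update equations}

Fix $j$ and let $T\to\infty$. Suppose that $(q,r,\delta)$ converges, with positive limiting variances, and that $\alpha=o(\sqrt T)$. This is true at $j=0$. Equations \eqref{eq:b}, \eqref{eq:gbounds} and \eqref{eq:mubound} give $b=o(\sqrt T)$. The terms containing $b$ then make no contribution to the limits of $r_+$, $q_+$, $\delta_+$ or $\ell_T$, and $\alpha_+=o(\sqrt T)$. The other terms converge by \eqref{eq:hyp}, \eqref{eq:trace} and \eqref{eq:spectral}.

By induction, each iterate $(q_j,r_j,\delta_j)$ tends to the corresponding iterate of a nonrandom recursion. With $f=q+r\kappa$, $s=q/f=\rho/(\rho+\kappa)$ and $d_\omega=\langle\delta,\bG_\omega\delta\rangle$, it is
\begin{subequations}\label{eq:pop}
\begin{align}
r_+&=\int(1-s)^2+r\int s+\sum_\omega(1-s_\omega)^2d_\omega/\kappa_\omega\label{eq:popr}\\
q_+&=\int\kappa s^2+q\int(1-s)+\sum_\omega s_\omega^2d_\omega-\chi|\Delta\delta|_\Gamma^2\label{eq:popq}\\
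\delta_+&=\bG^{-1}\sum_\omega(1-s_\omega)\bG_\omega\,\delta .\label{eq:popd}
\end{align}
\end{subequations}
A subscript $\omega$ means evaluation at $\kappa_\omega$. In the rest of section \ref{sec:limit}, the iterates are those of \eqref{eq:pop}.

Inequality \eqref{eq:ascent} passes to the limit, with $\ell_T$ replaced by
\begin{equation}\label{eq:popell}
\ell=\int\Big(\log f+\frac\kappa f\Big)+\sum_\omega\frac{d_\omega}{f_\omega}\ \ge\ \log(q+r)+\frac1{2(q+r)}-C .
\end{equation}
The lower bound uses $\min(1,\kappa)\le f/(q+r)\le4$. Thus $q_j+r_j$ stays bounded away from $0$ and $\infty$, and $q_{j+1}/q_j$ and $r_{j+1}/r_j$ tend to 1.

\subsection{The process variance tends to zero}

\begin{lemma}\label{lem:zero}
Suppose that \eqref{eq:popr} and \eqref{eq:popq} hold, that $q_j+r_j$ is bounded away from $0$ and $\infty$, and that $q_{j+1}/q_j\to1$ and $r_{j+1}/r_j\to1$. If $\delta_j\to0$, then $\rho_j\to0$.
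\end{lemma}

\begin{proof}
The sequence $(q_j,r_j)$ is bounded and its increments tend to zero, so its set of limit points is connected. At a limit point with $q>0$, the two update equations give
\[
q^2\int\frac{\kappa-f}{f^2}=0,\qquad r^2\int\frac{\kappa(\kappa-f)}{f^2}=0 .
\]
Suppose $r>0$. Since $\kappa-f$ is a linear combination of $1$ and $\kappa$, we get $\int(\kappa-f)^2/f^2=0$, which contradicts $q>0$. Hence $r=0$ and $q=\int\kappa=2$. By connectedness the whole sequence then tends to $(2,0)$. But $r_+-r\ge r^2\int\kappa(\kappa-f)/f^2$, and this integral equals $1/2$ at $(2,0)$. So $r_j$ eventually increases, a contradiction. Therefore $q_j\to0$, and $r_j$ is bounded away from zero.
\end{proof}

The matrix in \eqref{eq:popd} is self-adjoint for $|\cdot|_\Gamma$. With $\kappa_{\min}=\min_\omega\kappa_\omega>0$, it satisfies
\begin{equation}\label{eq:contract}
\frac{|\delta|_\Gamma}{1+\rho/\kappa_{\min}}\le|\delta_+|_\Gamma\le\frac{|\delta|_\Gamma}{1+\rho/4}.
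\end{equation}
If $\rho_j$ did not tend to zero, then $\delta_j$ would, contradicting Lemma \ref{lem:zero}. Thus $\rho_j\to0$ from every start.

\subsection{The coefficients stop short}\label{sec:freeze}

Equation \eqref{eq:popr} now gives $r_{j+1}-\bar r(\delta_j)\to0$, so $\liminf r_j\ge1$. As $\rho\to0$, equation \eqref{eq:integrals} gives $\int s\sim\sqrt\rho/2$ and $\int\kappa s^2=\rho^2\,\partial_\rho\!\int s\sim\rho^{3/2}/4$. The terms of \eqref{eq:popq} involving $\delta$ are $O(\rho^2)$. Therefore
\begin{equation}\label{eq:sqrt}
\frac{q_+}q=1-\sqrt\rho\,\Big(\frac12-\frac1{4r}+o(1)\Big).
\end{equation}
So $q_j^{-1/2}$ eventually increases by at least a positive constant per iteration, and $\rho_j=O(j^{-2})$. The square root in \eqref{eq:sqrt} comes from the zero of $\kappa$ at frequency 0, that is, from the unit root.

Since $|\Delta\delta|\le C\rho$ and $\sum\rho_j<\infty$, the $\delta_j$ converge. By \eqref{eq:contract} their limit is nonzero if $\delta_0\neq0$. Thus,
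\begin{equation}\label{eq:poplimit}
(q_j,r_j,\delta_j)\to(0,r_\infty,\delta_\infty),\qquad \delta_\infty\ne0,\qquad r_\infty=\bar r(\delta_\infty)>1 .
\end{equation}

To see that $r_\infty$ can be large, take any $\delta_0$, take $r_0=\bar r(\delta_0)$, and let $q_0$ be small. The same estimates show by induction that $r_j$ stays in a fixed compact subset of $[0.95,\infty)$, that $q_j$ decreases, and that $|\Delta\delta|\le C(\sqrt q-\sqrt{q_+})$. Hence $|\delta_\infty-\delta_0|\le C\sqrt{q_0}$.

\section{The update equations while $q$ falls to order $T^{-2}$}\label{sec:middle}

We return to the actual iterates. Equation \eqref{eq:poplimit} takes $T\to\infty$ before $j\to\infty$, so a separate argument is needed when $j$ grows with $T$. The main point is that the estimate of the initial state improves fast enough not to halt the fall in $q$.

Let $\gamma=1/(40\sqrt{r_\infty+1})$. Take a large constant $\lambda_0$, and let $j_*$ be the first $j$ with $q_j\le\lambda_0/T^2$. By section \ref{sec:limit}, $j_*\to\infty$. We show that there is a constant $C_1$ such that, for each sufficiently large fixed $J$, all large $T$, and $J\le j\le j_*$,
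\begin{equation}\label{eq:induction}
q_j\le q_J,\qquad 0.95\le r_j\le r_\infty+1,\qquad|\alpha_j|\le\gamma\sqrt{Tq_j},\qquad
|\delta_j-\delta_J|\le C_1\big(\sqrt{q_J}-\sqrt{q_j}\big).
\end{equation}
These hold at $j=J$ by \eqref{eq:poplimit} and $\alpha_J=o(\sqrt T)$.

Suppose they hold at some $j<j_*$. Then $h\ge\sqrt{0.95/q_J}$ and $T/h\ge\sqrt{\lambda_0/(r_\infty+1)}$, and $\delta_j$ is near $\delta_\infty$ when $J$ is large. In this section $o(1)$ denotes a quantity that is uniformly small when both $h$ and $T/h$ are large. It is therefore as small as we need once $J$ and $\lambda_0$ exceed fixed thresholds. From \eqref{eq:b}, \eqref{eq:hyp}--\eqref{eq:gbounds} and \eqref{eq:mubound},
\[
\sigma_T=(1+o(1))h,\qquad\tr(\bV\bH)=(\tfrac12+o(1))Th,\qquad|b-\alpha|=o(1)\sqrt{Tq}.
\]
In particular $|b|\le2\gamma\sqrt{Tq}\le0.05\sqrt T/h$.

\textbf{The $q$ update.} Equations \eqref{eq:splitL}, \eqref{eq:gbounds}, \eqref{eq:seasonal} and \eqref{eq:noise} give
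\[
|\bL^\top\bH\be|^2\le\big(\sqrt{0.29}+0.05+o(1)\big)^2Th\le0.35\,Th .
\]
Since $r\ge0.95$, equation \eqref{eq:qratio} yields
\begin{equation}\label{eq:qmiddle}
1-\frac{1/2+o(1)}h\le\frac{q_+}q\le1-\frac{0.1}h .
\end{equation}

\textbf{The $\delta$ update.} Equation \eqref{eq:mean} gives $|\Delta\delta|\le C\rho$, where $C$ can be chosen once for $|\delta|\le|\delta_\infty|+1$. Equation \eqref{eq:qmiddle} gives $\sqrt q-\sqrt{q_+}\ge0.04\rho$. The last bound in \eqref{eq:induction} is therefore preserved with $C_1=25C$.

\textbf{The $\alpha$ update.} We have $\alpha_+=(1-\rho\sigma_T)\alpha-\rho\sigma_T(b-\alpha)+O(\rho)$, with $\rho\sigma_T=(1+o(1))/h$ and $\rho=o(1)\sqrt{Tq}/h$. Thus
\[
|\alpha_+|\le\gamma\sqrt{Tq}\,\Big(1-\frac{1-o(1)}h\Big)\le\gamma\sqrt{Tq_+},
\]
because $\sqrt{q_+/q}\ge1-(1/4+o(1))/h$.

\textbf{The $r$ update.} Both $|\bH\be-\be^\circ|/\sqrt T$ and $\tr(\bI-\bH)/T$ are $o(1)$. By \eqref{eq:ecirc}, $r_+=\bar r(\delta)+o(1)$, which lies in $[0.95,r_\infty+1]$. This completes the induction.

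By \eqref{eq:qmiddle}, $q^{-1/2}$ increases by at least $0.05/\sqrt{r_\infty+1}$ at each step. Fix $\lambda_0$, and note that \eqref{eq:induction} holds for arbitrarily large $J$. Thus,
\begin{equation}\label{eq:handover}
j_*=O(T),\qquad\frac{\lambda_0}2\le T^2q_{j_*}\le\lambda_0,\qquad\sqrt T\alpha_{j_*}=O(1),\qquad
\delta_{j_T}\to\delta_\infty\ \text{ if }j_T\to\infty,\ j_T\le j_* .
\end{equation}

\section{The update equations for a nearly degenerate variance}

\subsection{The rescaled update equations}\label{sec:local}

Define
\[
\lambda=\frac{T^2q}{\bar r(\delta)},\qquad z=\sqrt T\alpha+\zeta_0,\qquad
\varphi(\lambda)=\sqrt2\sum_{k\ge1}\frac{\lambda\,\zeta_k}{\lambda+k^2\pi^2}.
\]
From now on $o(1)$ is as $T\to\infty$. It is uniform for $(\lambda,z,\delta)$ in a bounded set, including arbitrarily small $\lambda>0$, and $r$ in a compact subset of $(0,\infty)$.

Write $\nu=T^2\rho$. Equations \eqref{eq:splitQ}, \eqref{eq:hyp} and \eqref{eq:mu} give, as functions of $(\nu,z)$,
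\begin{equation}\label{eq:locallimits}
\begin{gathered}
\sigma_T/T\to\sigma(\nu),\qquad\log\det(\bI+\rho\bV)\to\log\cosh\sqrt\nu=\int_0^\nu\frac\sigma2,\qquad \sqrt T\mu\to\zeta_0+\varphi(\nu),\\
\big\langle\bN+\one\alpha,\bH(\bN+\one\alpha)\big\rangle-\sum_{k=1}^{T-1}|\zeta_k|^2\ \to\ E(\nu,z):=-\int_0^\nu Y+\sigma(\nu)|z+\varphi(\nu)|^2 .
\end{gathered}
\end{equation}
These limits hold, together with their $\nu$-derivatives, uniformly on bounded sets with $\nu\ge0$. For the series this follows by dominated convergence, from $T^2\kappa_k\ge4k^2$ and $\sum(|\zeta_k|+|\zeta_k|^2)/k^2<\infty$. For $\sigma_T/T$ and the log-determinant it follows from Vitali's theorem. Indeed, the eigenvalues of $\bV/T^2$ are positive with sum at most 1, so both functions are analytic and locally uniformly bounded on $\operatorname{Re}\nu>-1$.

Since $\partial_\rho\bH=-\bH\bV\bH$, and $|\bL^\top\bH\bA\delta|=O(\sqrt T)$ by \eqref{eq:splitL}, \eqref{eq:gbounds} and \eqref{eq:seasonal}, we obtain
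\[
\frac{\tr(\bV\bH)}{T^2}=\frac{\sigma(\nu)}2+o(1),\qquad
\frac{|\bL^\top\bH\be|^2}{T^2}=-\partial_\nu E(\nu,z)+o(1),\qquad
\sqrt Tb=z+\varphi(\nu)+o(1).
\]
Equations \eqref{eq:mean}, \eqref{eq:ecirc} and \eqref{eq:seasonal} now give
\[
\Delta\delta=-\rho\big(\bG^{-1}\bW\delta+o(1)\big),\qquad P/(Tq)=O(\rho),\qquad r_+=\bar r(\delta_+)+o(1).
\]
The last relation needs only that $r$ lies in a compact subset of $(0,\infty)$, so its error does not accumulate. Hence $\nu=\lambda(1+o(1))$ from iteration $j_1=j_*+1$ onward, for as long as $(\lambda,z,\delta)$ stays in a fixed bounded set. Define
\begin{equation}
F(\lambda,z,\delta)=\int_0^\lambda\Big(\frac\sigma2-\frac Y{\bar r(\delta)}\Big)+\frac{\sigma(\lambda)|z+\varphi(\lambda)|^2}{\bar r(\delta)} .
\end{equation}
Substitute into \eqref{eq:qratio} and \eqref{eq:mean}, and use $\bar r(\delta_+)/\bar r(\delta)=1+O(\rho)$. With step size $\epsilon=\lambda/T$, the update equations are
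\begin{subequations}\label{eq:ode}
\begin{align}
\lambda_+&=\lambda-\epsilon\lambda\big(\partial_\lambda F+o(1)\big)\label{eq:odel}\\
z_+&=z-\epsilon\big(\sigma(\lambda)(z+\varphi(\lambda))+o(1)\big)\\
\delta_+&=\delta-(\epsilon/T)\big(\bG^{-1}\bW\delta+o(1)\big).\label{eq:oded}
\end{align}
\end{subequations}
The single step from $j_*$ to $j_1$ changes $(\lambda,z,\delta)$ by $O(1/T)$. By \eqref{eq:handover}, $\lambda_{j_1}$ lies between two positive constants, $z_{j_1}$ is bounded, and $\delta_{j_1}\to\delta_\infty$.

\subsection{The first $o(T^2)$ iterations: proof of Theorem \ref{thm:plateau}}

The function $F$ is smooth on $\lambda\ge0$. Taylor expansion of \eqref{eq:ode} gives
\begin{gather}
F_+-F=-\epsilon\big(G+o(1)\big),\qquad G=\lambda(\partial_\lambda F)^2+\frac{2\sigma^2|z+\varphi|^2}{\bar r(\delta)},\label{eq:lyap}\\
|\delta_+|_\Gamma^2-|\delta|_\Gamma^2=-(2\epsilon/T)\big(\langle\delta,\bW\delta\rangle+o(1)\big).\label{eq:lyapd}
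\end{gather}
Restrict attention to $|\delta|_\Gamma\le|\delta_\infty|_\Gamma+1$. By \eqref{eq:noise}, $\sigma/2-Y/\bar r\ge0.1/\sqrt\lambda$ for large $\lambda$, so the sublevel sets of $F$ are compact. Also $G=0$ exactly when $z=-\varphi(\lambda)$ and $\lambda(\sigma/2-Y/\bar r)=0$, so the zeros of $G$ form a compact set.

Choose $F_0$ above the values of $F$ at these zeros and at iteration $j_1$, for all large $T$. Let
\[
\mathcal K=\{(\lambda,z,\delta):\ \lambda\ge0,\ F\le F_0+1,\ |\delta|_\Gamma\le|\delta_\infty|_\Gamma+1\}.
\]
Within $\mathcal K$, one step changes $F$ and $\delta$ by $O(1/T)$. For large $T$, it decreases $F$ if $F\ge F_0$, and it decreases $|\delta|_\Gamma$ if $|\delta|_\Gamma\ge|\delta_\infty|_\Gamma$. The iterates therefore never leave $\mathcal K$, and equation \eqref{eq:ode} holds uniformly for all $j\ge j_1$.

In particular $|\delta_j-\delta_{j_1}|\le Cj/T^2$. With \eqref{eq:handover}, this proves the first statement of Theorem \ref{thm:plateau}.

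For the stopping rule, the limiting value of $\Delta\delta$ at each fixed $j$ is nonzero by \eqref{eq:contract}. By \eqref{eq:ascent}, the log-likelihood gain at that iteration tends to infinity with $T$. So the stopping index tends to infinity. On the other hand, $\ell_T(\Theta_0)$ is bounded, and $\ell_T(\Theta_j)\ge\log r_j\ge-\log2$ for $j\ge j_1$. The total gain is thus $O(T)$, and for a fixed tolerance the stopping index is $O(T)$. The first statement applies to it. \qed

\subsection{The exponential time scale: proof of Theorem \ref{thm:exp}(a) and (b)}

For $j\ge j_1$ define the elapsed time $\tau_j=\sum_{i=j_1}^{j-1}\epsilon_i$. Equation \eqref{eq:odel} can be written in two ways:
\begin{equation}\label{eq:twoways}
\frac1{\lambda_+}-\frac1\lambda=\frac{\partial_\lambda F+o(1)}T,\qquad
\log\frac1{\lambda_+}-\log\frac1\lambda=\epsilon\big(\partial_\lambda F+o(1)\big).
\end{equation}
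The first gives $1/\lambda_j\le C(1+j/T)$, so $\tau_j\to\infty$ as $j\to\infty$ for each large $T$. Equation \eqref{eq:oded} is an Euler scheme with steps $\epsilon/T$ and a uniformly small perturbation. By Gr\"onwall's inequality, for each fixed $U$,
\begin{equation}\label{eq:euler}
\sup_{\tau_j\le UT}|\delta_j-\delta(\tau_j/T)|\to0 .
\end{equation}
It remains to convert elapsed time into iterations.

The function $\bar r(\delta(v))$ decreases, since its derivative is $-2\langle\bW\delta,\bG^{-1}\bW\delta\rangle$. Fix $U$ and $x$ with $2\bar\eta<x<\bar r(\delta(U))$. By \eqref{eq:euler}, for large $T$ all iterates with $\tau_j\le UT$ lie in $\mathcal K'=\mathcal K\cap\{\bar r(\delta)\ge x\}$. On this set
\[
\sigma/2-Y/\bar r\ \ge\ \sigma\,(1/2-\bar\eta/x)>0 .
\]
Hence $F$ and $G$ are nonnegative there and vanish only at $(\lambda,z)=(0,0)$.

For each $\gamma>0$, $G$ is bounded away from zero on $\mathcal K'\cap\{F\ge\gamma\}$. By \eqref{eq:lyap}, for large $T$ the value of $F$ falls below $\gamma$ within an elapsed time $t_\gamma$ that does not depend on $T$. It then stays below $2\gamma$ while $\tau_j\le UT$. On $\mathcal K'\cap\{F\le2\gamma\}$, the derivative $\partial_\lambda F$ differs from
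\[
\partial_\lambda F(0,0,\delta)=\frac12-\frac\eta{\bar r(\delta)}\ \ge\ \frac12-\frac{\bar\eta}x>0
\]
by an amount that tends to zero with $\gamma$. Sum the second equation in \eqref{eq:twoways}, use \eqref{eq:euler}, and let $T\to\infty$ and then $\gamma\to0$. This gives
\[
\sup_{\tau_j\le UT}\big|T^{-1}\log(1/\lambda_j)-S(\tau_j/T)\big|\to0 .
\]

Now fix one $\gamma$ so small that $\partial_\lambda F$ is bounded below by a positive constant on $\mathcal K'\cap\{F\le2\gamma\}$. Until time $t_\gamma$, $\lambda$ is bounded below by \eqref{eq:twoways}, so this stage takes $O(T)$ iterations. Afterwards each iteration increases $1/\lambda$ by at least $c/T$. Since $j_1=O(T)$ and $\lambda$ is bounded, $c/\lambda_j\le j\le CT/\lambda_j$. Thus,
\begin{equation}\label{eq:clock}
\sup_{\tau_j\le UT}\big|T^{-1}\log j-S(\tau_j/T)\big|\to0 .
\end{equation}

For part (a), choose $U>u$ with $2\bar\eta<\bar r(\delta(U))$. The function $S$ is strictly increasing on $[0,U]$. The last index with $\tau_j\le UT$ has $T^{-1}\log j\to S(U)>S(u)$, so it exceeds $j_T$ for large $T$. When $j_T\ge j_1$, equation \eqref{eq:clock} gives $\tau_{j_T}/T\to u$, and \eqref{eq:euler} gives the result. The case $j_T<j_1$ can occur for infinitely many $T$ only if $u=0$, and is covered by \eqref{eq:handover}.

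For part (b), every $U$ is allowed, and $S$ maps $[0,\infty)$ onto itself. Suppose $T^{-1}\log j_T$ has a finite limit point. Along a subsequence, either $j_T$ is constant or the argument for (a) applies. The error then tends to an iterate of \eqref{eq:popd} or to some $\delta(u)$, and these are nonzero. Conversely, suppose $T^{-1}\log j_T\to\infty$. Then eventually $\tau_{j_T}>UT$. By \eqref{eq:lyapd}, for large $T$ the norm $|\delta|_\Gamma$ decreases whenever it exceeds a given positive level. Hence $\limsup|\delta_{j_T}|_\Gamma\le|\delta(U)|_\Gamma$, which tends to zero as $U\to\infty$. \qed

\subsection{The probability of stalling: proof of equation \eqref{eq:prob}}\label{sec:prob}

Let $Z_k=\sum_{i=1}^k|\zeta_i|^2$, so that $mZ_k$ is chi-squared with $mk$ degrees of freedom. Since $(3/5)^{-1/2}<e^{1.28/5}$, the sequence $\exp(m(Z_k-1.28k)/5)$ is a supermartingale starting at 1. By the maximal inequality, with probability at least $1-e^{-mx/3}$,
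\[
Z_k\le\tfrac53x+1.28k\le x\big(\tfrac53+1.28k\big)\quad\text{for all }k .
\]
On this event, relation \eqref{eq:abel} gives, with $y=\sqrt\lambda$,
\begin{equation}\label{eq:Ybound}
Y(\lambda)/x\le\tfrac53w_y(\pi)+1.28\sum_{k\ge1}w_y(k\pi).
\end{equation}
We show that the ratio of the right side to $\sigma/2$ has supremum less than 1.

If $y\ge\pi$, equation \eqref{eq:c0} bounds the right side by $(5/(12\pi)+1.28c_0)/y<0.497/y$, while $\sigma/2\ge\tanh(\pi)/(2y)>0.498/y$.

If $y\le\pi$, put $t=\lambda/\pi^2\in[0,1]$. By compactness and the partial fraction expansion of $\tanh$, it is enough to show
\[
\frac{5/3+1.28}{(1+t)^2}+1.28\sum_{k\ge2}\frac{k^2}{(k^2+t)^2}\ <\ \frac1{t+1/4}+\sum_{k\ge2}\frac1{t+(k-1/2)^2}.
\]
The first terms compare correctly because $5/3+1.28<3$ and $(1+t)^2-3(t+1/4)=(t-1/2)^2$. Both remaining terms are convex in $t$. The one on the right is at least its tangent at zero, $(\pi^2/2-4)-(\pi^4/6-16)t\ge0.934-0.235t$. The one on the left is less than $0.826$ at $t=0$. At $t=1$ it is at most $1.28(4/25+9/100+\sum_{k\ge4}k^{-2})<0.684$. It is below the line at both ends, and hence throughout. \qed

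The bound is not meant to be sharp. For $m=1$, the larger event $2\eta<1$ has probability about $0.96$, the familiar chance of a local maximum at zero variance when the initial state is fixed and estimated \citep{ShephardHarvey1990}.

\section{Covariates in the observation equation: proof of Theorem \ref{thm:obs}}

\subsection{Estimates with a high likelihood}

We first show that, for any sequence of parameter values $\Theta_T$,
\begin{equation}\label{eq:wald}
\limsup\ell_T(\Theta_T)\le1\quad\Longrightarrow\quad\delta\to0 .
\end{equation}
Suppose that $|\delta|\ge d>0$ along a subsequence, and pass to a further subsequence on which $\rho$ converges in $[0,\infty]$. Then $f_T=(\rho+\kappa)/(\rho+1)$ converges to a function $f$ that is positive on $(0,4]$. The functions $\kappa/f_T$, taken to be 0 at $\kappa=0$, are bounded by 4 and satisfy the conditions of \eqref{eq:spectral}. Equation \eqref{eq:hyp} gives $|\log\det(\bI+\rho\bV)-T\theta|\le\log2$ for all $\rho$.

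Minimize \eqref{eq:ell} over $r$ at fixed $\rho$, and drop the last term of \eqref{eq:splitQ}. This gives
\[
\ell_T\ge1+\int\log f_T+\log\frac{\langle\be^\circ,(\kappa/f_T)(\bK)\,\be^\circ\rangle}T-\frac{\log2}T .
\]
By \eqref{eq:spectral}, the argument of the last logarithm involving $\be^\circ$ is at least $\int\kappa/f+c|\delta|^2-o(1)(1+|\delta|^2)$, whether or not $\delta$ is bounded. Therefore
\[
\liminf\ell_T>1+\int\log f+\log\int\frac\kappa f\ \ge\ 1+\int\log\kappa=1,
\]
by Jensen's inequality. This proves \eqref{eq:wald}. At the true parameters $\ell_T=|\bN|^2/T\to1$, which gives the second statement of Theorem \ref{thm:obs}.

\subsection{The update equations}

For equation \eqref{eq:obsform}, the $r$ and $q$ updates are those in \eqref{eq:updates} with $\chi=0$. The others are
\[
\alpha_+=\alpha-\wt_1,\qquad\delta_+=\delta-(\bA^\top\bA)^{-1}\bA^\top\bH\be .
\]
Inequality \eqref{eq:ascent} holds without its last term. The argument of section 4.1 applies unchanged, except that \eqref{eq:popd} becomes
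\[
\delta_+=\bW^{-1}\sum_\omega s_\omega\frac{\bG_\omega}{\kappa_\omega}\,\delta .
\]
This multiplies the norm $\langle\delta,\bW\delta\rangle^{1/2}$ by at most $1/(1+\kappa_{\min}/\rho)$. A small process variance now speeds up the $\bC$ update.

In the limiting recursion, $r_+\ge r\int s=r(1+4/\rho)^{-1/2}$. If $\sum1/\rho_j$ were finite, $r_j$ would be bounded below. Since $q_j$ is bounded, so would be $\rho_j$, a contradiction. Thus $\sum1/\rho_j=\infty$ and $\delta_j\to0$. Lemma \ref{lem:zero} gives $\rho_j\to0$. Then $r_j\to1$ by \eqref{eq:popr}, and $\ell\to1$ by \eqref{eq:popell}.

For the actual iterates, $\ell_T(\Theta_{j_T})\le\ell_T(\Theta_J)$ once $j_T\ge J$. Letting $T\to\infty$ and then $J\to\infty$ gives $\limsup\ell_T(\Theta_{j_T})\le1$. Now apply \eqref{eq:wald}. \qed

\section{Summary of requirements}

\begin{itemize}
\item $\mathbf B$ and $\mathbf Z$ are fixed at the identity, the covariates are seasonal, and the initial state at $t=0$ is estimated. There is no estimated drift and there are no missing values. We have not proved the theorems outside this setting.
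\item $\mathbf Q$ and $\mathbf R$ are multiples of the identity. If instead they are diagonal with separate variances, the algorithm splits into $m$ univariate runs, and the theorems apply to each. Unconstrained variance-covariance matrices are not covered.
\item The true process variance is zero. A true variance $q^*=\lambda^*/T^2$ also causes stalling. The eigenvalues of $q^*\bV$ then sum to at most $\lambda^*$, so both Kullback--Leibler divergences from the case $q^*=0$ are bounded and the two sequences of distributions are mutually contiguous. The error at a fixed tolerance still tends to $\delta_\infty$ in probability. For any nonrandom subexponential $j_T\to\infty$, the chance that $\delta_{j_T}$ lies in a given neighborhood of $\delta_\infty$ stays bounded away from zero.
\item The results are limits as $T\to\infty$, and we do not bound the $T$ at which they become accurate. The size of $\delta_\infty$ depends on the start and on the frequencies, and it can be small.
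\end{itemize}

\section{Implementation comments}

A tighter fixed tolerance does not remove the inconsistency in Theorem \ref{thm:plateau}. Neither does a search over finitely many fixed starting points with wrong coefficients, since the theorem applies to each. Runs that stop at different coefficient values need not indicate different local maxima.

One remedy is to move seasonal covariates to the observation equation, as in equation \eqref{eq:obsform}. Another is to try the degenerate model explicitly. With $q$ fixed at zero the model is a linear regression, and the update for deterministic rows in \citet[sec.~8.3]{Holmes2013} does not shrink with $q$. The MARSS package includes a test that sets a vanishing variance to zero \citep[sec.~10]{Holmes2013}. Our theorems concern the iteration without that test, and show that a step of this kind can be needed for a correct estimate as well as for speed.

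\end{document}
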